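# A dynamical characterization of the Lesche stability of concave trace-form entropies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S(\rho)=\operatorname{Tr}g(\rho)$, where $g\not\equiv0$ is continuous and concave on $[0,1]$, vanishes at $0$ and $1$, and has a finite slope at $1$. We prove that $S$ is Lesche stable if and only if, for some $k$, the total variation of $S/S_{\max}$ is bounded along all motions of the state whose first $k$ derivatives are bounded by one, uniformly in the number of states. This holds for classical and for quantum motions. Stability is also equivalent to a size-independent bound on the total variation of $\ln(1+S)$ for regions of fixed boundary size in spin lattices with bounded, local, time-independent interactions. The main tool is a dimension-free inequality for the variation of eigenvalues. For the same lattices, we show that the entanglement rate of every Rényi entropy of order $0<\alpha<1$ obeys an area law at most times, and on average up to a logarithm. For $\alpha<1/2$ no bound holds at all times.

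Lesche stability [1] is the usual test of the physical acceptability of a generalized entropy. It asks that $S/S_{\max}$ be uniformly continuous in the probability distribution, uniformly in the number of states. The Shannon and Tsallis entropies pass this test and the Rényi entropy fails it [1][2]. The stability of generic forms $S(p)=\sum_i g(p_i)$ was advocated in [3], but El Kaabouchi, Wang, Ou, Chen, Su and Le Méhauté [4] showed, with $g(x)=\sin(\pi/(1-\ln x))$, that concavity on $[0,1]$ and analyticity on $]0,1]$ are not enough. A sufficient condition is given in [5], and Hanel and Thurner [6] obtained a criterion when $g(\delta x)/g(x)$ has a limit as $x\to0$. These results compare two states. The reason given in [4] for requiring stability is dynamical: an observable ought to evolve regularly whenever the state does. Uniform continuity gives no such guarantee, since it leaves the rate $dS/dt$ and the sum of the rises and falls of $S$ uncontrolled. In this letter, we prove that for concave trace forms with a finite slope at $1$ the static and the dynamical requirements are nevertheless equivalent (proposition 9). We also determine how many derivatives the motion must have, except in one borderline case.

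The difficulty lies in the quantum case. For one probability $p(t)\ge0$ of class $C^k$, the function $p^{1/k}$ is absolutely continuous by a lemma of Colombini, Jannelli and Spagnolo [7], brought to its optimal form by Ghisi and Gobbino [8]. This cannot be applied to the eigenvalues of a density matrix, whose second derivatives are uncontrolled at avoided crossings (see [9] for a review of eigenvalue regularity). Lemma 3 is a matrix version, valid for every exponent above $1/k$, in which neither $k$ nor the constant depends on the dimension. For spin lattices, the small incremental entangling theorem [10] bounds the rate of the von Neumann entropy of a region by the size of its boundary. Kim et al. [11] extended it to Rényi orders $\alpha\ge1/2$ and showed that the rate is unbounded below this threshold. For smaller orders, the entropy reached after a given time is bounded in [12][13]. Proposition 10 bounds the rate itself below the threshold, at most times and on average, for every initial state and in every spatial dimension.

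Several ideas are borrowed. Lemma 1 is a matrix analogue of the length bounds for rational functions of Dolzhenko and Spijker [14], proved with Blaschke–Potapov factors. The decomposition of a concave function into broken lines is used in [5]. Rational expansions of smooth functions are classical [15], as is the cluster expansion of lemma 5 (see e.g. [16]). The use of subharmonicity in proposition 10 is modelled on the theory of Lyapunov exponents [17]. The static equivalence i) ⇔ ii) of proposition 9 only removes the existence of the limit from [6].

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, $|M|=(M^*M)^{1/2}$, and $\operatorname{Var}_J$ for the total variation on $J$. Eigenvalues $\lambda_i$ and singular values $s_i$ are in decreasing order. Let $\mathcal G$ be the set of continuous, concave, nondecreasing functions on $[0,\infty[$ vanishing at $0$. Each of them can be written

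$$G(s)=\int_{]0,\infty]}\min(s,x)\,d\nu(x),\qquad \nu\ge0,\tag{1}$$

and satisfies Rotfel'd's inequality [18]

$$\operatorname{Tr}G(|M_1+M_2|)\le\operatorname{Tr}G(|M_1|)+\operatorname{Tr}G(|M_2|).\tag{2}$$

If $A(t)$ is Hermitian and absolutely continuous, its eigenvalues are absolutely continuous. For almost every $t$, there is an orthonormal eigenbasis $(v_i)$ such that $\lambda_i'=\langle v_i,A'v_i\rangle$ [19]. The value of a constant $C$ may change from line to line.

**Lemma 1.** Let $J$ be a compact interval and $P(t)=\sum_a\phi_a(t)v_av_a^*$ a finite sum, where $v_a\in\mathbf C^N$ and $\phi_a$ is a real rational function of degree at most $d_a$ without pole in $J$. Put $d=\sum_ad_a$.

Then, for every $x>0$, the resolvent $R=(P-ix)^{-1}$ satisfies

$$\int_J\|R'(t)\|_1\,dt\le\frac{2\pi d}{x}.$$

*Proof*

a) We may take $J=[0,1]$. The substitution $t=s^2/(1+s^2)$ doubles the degrees, and runs twice through $J$ when $s$ runs through $\mathbf R$. It is therefore enough to prove the inequality with $\mathbf R$ in place of $J$, for functions $\phi_a$ bounded on $\mathbf R$.

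b) Let $q_a$ be the denominator of $\phi_a$ in lowest terms. The polynomial row vectors $r(z)$ such that $q_a$ divides $rv_a$ for every $a$ form a submodule of $\mathbf C[z]^N$ of codimension at most $d$. By the Smith normal form, it is generated by the rows of a square polynomial matrix $D$ with $\deg\det D\le d$. The submodule contains $q\,\mathbf C[z]^N$, where $q=\prod_aq_a$. Hence $\det D$ divides $q^N$ and has no real zero.

The matrices $F_\pm=D(P\pm ix)$ are then polynomial and invertible on $\mathbf R$. Since $P$ is bounded, $\deg\det F_\pm\le d$. The matrix

$$U=F_-^{-1}F_+=I+2ixR$$

is unitary on $\mathbf R$.

c) Suppose that $F$ is a polynomial matrix and $F(w)v=0$, with $\operatorname{Im}w>0$ and $\|v\|=1$. Put

$$b(z)=I-vv^*+\frac{z-\bar w}{z-w}\,vv^*.$$

Then $Fb$ is polynomial, and one zero $w$ of the determinant has been replaced by $\bar w$. Moreover $b$ is unitary on $\mathbf R$, and

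$$\int_{\mathbf R}\|b'\|_1\,dt=\int_{\mathbf R}\frac{2\operatorname{Im}w}{|t-w|^2}\,dt=2\pi .$$

By repetition we find products $B_\pm$, each of at most $d$ such factors, for which $F_\pm B_\pm$ are polynomial and invertible in the closed upper half-plane.

d) The rational matrix $V=(F_-B_-)^{-1}F_+B_+$ is unitary on $\mathbf R$, and neither $V$ nor $V^{-1}$ has a pole in the closed upper half-plane. The identity $V(z)=(V(\bar z)^{-1})^*$ excludes poles in the lower half-plane. So $V$ is a polynomial bounded on $\mathbf R$, that is, a constant. Leibniz's rule applied to $U=B_-VB_+^{-1}$ gives $\int\|U'\|_1dt\le4\pi d$. As $U'=2ixR'$, the lemma follows.

**Lemma 2.** Let $A(t)=\sum_a\phi_a(t)C_a$ be a finite or countable sum on a compact interval $J$, with Hermitian $N\times N$ matrices $C_a$. Assume the following:

i) $\phi_a$ is a real rational function of degree at most $d_a$, where $d_a\ge1$;

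ii) $\sum_a|\phi_a(t)|\le1$ on $J$, and $\sum_ad_a\|C_a\|<\infty$.

Then, for every $G\in\mathcal G$, the eigenvalues of $A$ satisfy

$$\sum_{i=1}^N\operatorname{Var}_JG(|\lambda_i|)\le32\sum_ad_a\operatorname{Tr}G(|C_a|).\tag{3}$$

When the right-hand side is finite, the functions $G(|\lambda_i|)$ are absolutely continuous.

*Proof*

a) A nonconstant $\phi_a$ takes each value of $[-1,1]$ at most $d_a$ times, so $\int_J|\phi_a'|\le2d_a$. In particular $A$ is absolutely continuous, and (3) holds for $G(s)=s$.

b) Let $G(s)=\min(s,x)$ with $0<x<\infty$. Write $C_a=C_a^{>}+C_a^{\le}$, where the first matrix keeps the eigenvalues of modulus greater than $x$ and the second keeps the others. Put

$$P=\sum_a\phi_aC_a^{>},\qquad E=\sum_a\phi_aC_a^{\le}.$$

The first sum is finite, and $\|E(t)\|\le x$ by ii).

Let $\Pi(t)$ be the spectral projection of $A(t)$ on $[-x,x]$. We have $\|P\Pi\|=\|(A-E)\Pi\|\le2x$, hence $\|(P\pm ix)\Pi\|\le\sqrt5\,x$. With $R=(P-ix)^{-1}$, we have $P'=-(P-ix)R'(P-ix)$. Therefore, almost everywhere,

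$$\sum_i\Big|\frac{d}{dt}\min(|\lambda_i|,x)\Big|\le\sum_{|\lambda_i|\le x}|\langle v_i,A'v_i\rangle|\le\|\Pi A'\Pi\|_1\le5x^2\|R'\|_1+\|E'\|_1 .$$

Lemma 1 applies to $P$ with $d=\sum_ad_a\operatorname{rank}C_a^{>}$. So the integral over $J$ is at most

$$\sum_ad_a\left(10\pi x\operatorname{rank}C_a^{>}+2\|C_a^{\le}\|_1\right)\le32\sum_ad_a\operatorname{Tr}\min(|C_a|,x).$$

c) For a general $G$, we integrate a) and b) against the measure $\nu$ of (1). Fubini's theorem gives both (3) and the absolute continuity.

**Lemma 3.** Let $k\ge2$ be an integer and $1/k<\alpha\le1$. Let $A$ be a Hermitian $N\times N$ matrix function of class $C^k$ on $[0,1]$, with $\|A^{(j)}(t)\|_1\le1$ for $0\le j\le k$. Let $G\in\mathcal G$ satisfy $NG(\delta/N)\le M\delta^\alpha$ for $0<\delta\le1$.

Then the functions $G(|\lambda_i|)$ are absolutely continuous and, for every measurable $B\subset[0,1]$,

$$\sum_i\int_B\Big|\frac{d}{dt}G(|\lambda_i|)\Big|\,dt\le CM(\operatorname{mes}B)^{\frac{k\alpha-1}{k-1}},$$

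where $C$ depends only on $k$ and $\alpha$. In particular, $\sum_i\operatorname{Var}_{[0,1]}|\lambda_i|^\alpha\le CN^{1-\alpha}$.

*Proof*

a) Using its Taylor polynomials at $0$ and $1$ and a fixed cutoff, we extend $A$ to a compactly supported $C^k$ function with $\|A^{(j)}\|_1\le C$ for $j\le k$. Put $r=3k+5$. There is a real orthonormal wavelet basis with compact supports, of class $C^r$, whose wavelet $\psi$ is orthogonal to the polynomials of degree less than $k$ [20]. Expanding in this basis, we obtain on $[0,1]$

$$A(t)=\sum_{j\ge0}\sum_l\psi(2^jt-l)A_{jl},\qquad A_{jl}=2^j\int A(t)\psi(2^jt-l)\,dt .$$

The level $j=0$ also contains a bounded number of translates of the scaling function, which are treated in the same way. We keep only the indices $l$ for which the support meets $[0,1]$, and there are at most $C2^j$ of them. The $A_{jl}$ are Hermitian, and Taylor's formula gives $\|A_{jl}\|_1\le C2^{-jk}$.

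As a function of $\vartheta=2\arctan s$, the product $(1+s^2)\psi(s)$ is of class $C^r$ on the circle. Its Fourier series gives

$$\psi(s)=\sum_{m\ge1}\gamma_mf_m(s),\qquad|\gamma_m|\le Cm^{-r},$$

where $(1+s^2)f_m(s)$ runs through $1,\cos\vartheta,\sin\vartheta,\cos2\vartheta,\dots$ Each $f_m$ is a real rational function of degree at most $3m$, and $\sum_l|f_m(s-l)|\le4$.

b) Let $x>0$ with $\delta=Nx<1$, and choose the integer $j_0$ with $2^{-j_0k}\le\delta<2^{-(j_0-1)k}$. Put

$$w_{jm}=\eta\,2^{-|j-j_0|/2}m^{-2},\qquad\phi_{jlm}(t)=w_{jm}f_m(2^jt-l),\qquad C_{jlm}=\frac{\gamma_m}{w_{jm}}A_{jl}.$$

For a small absolute constant $\eta$, the assumptions of lemma 2 hold. Since $\operatorname{Tr}\min(|C_{jlm}|,x)\le\min(\delta,\|C_{jlm}\|_1)$, we get

$$\sum_i\operatorname{Var}_{[0,1]}\min(|\lambda_i|,x)\le C\sum_{j,m}m\,2^j\min\left(\delta,\;m^{2-r}2^{|j-j_0|/2-jk}\right).$$

For $j>j_0$, we use the second entry of the minimum. As $k\ge2$, these terms sum to at most $C2^{j_0(1-k)}$.

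For $j\le j_0$, the second entry is at most $\delta\,m^{2-r}2^{(k+1/2)(j_0-j)}$. The inequality $\min(1,y)\le y^{1/(k+1)}$ bounds the sum of these terms by

$$C\delta\,2^{j_0}\sum_{m\ge1}m^{-2}\sum_{j\le j_0}2^{-(j_0-j)/(2k+2)}\le C\delta\,2^{j_0}.$$

Both contributions are at most $C\delta^{1-1/k}$. We also have $\sum_i|\lambda_i'|\le\|A'\|_1\le1$. Hence, for every $x\in\,]0,\infty]$,

$$\sum_i\int_B\Big|\frac{d}{dt}\min(|\lambda_i|,x)\Big|\,dt\le\min\left(\operatorname{mes}B,\;C(Nx)^{1-1/k}\right).\tag{4}$$

c) We integrate (4) against $\nu$. From (1) we have $x\,\nu([x,\infty])\le G(x)$, so that $\nu([\delta/N,\infty])\le M\delta^{\alpha-1}$ for $\delta\le1$. Put $\delta_0=(\operatorname{mes}B)^{k/(k-1)}$. The range $Nx\ge\delta_0$ contributes at most $M\delta_0^{\alpha-1/k}$. The range $2^{-j-1}\delta_0\le Nx<2^{-j}\delta_0$ contributes at most $CM(2^{-j}\delta_0)^{\alpha-1/k}$. Summing over $j\ge0$ gives the stated bound, and Fubini's theorem gives the absolute continuity.

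**Definition 4.**

A *lattice system* with parameter $\Delta\ge2$ consists of:

i) finitely many sites, each with a Hilbert space of dimension at most $\Delta$;

ii) a time-independent Hamiltonian $H=\sum_eh_e$, with $h_e$ Hermitian and $\|h_e\|\le1$, where each term acts on at most $\Delta$ sites and each site is acted on by at most $\Delta$ terms;

iii) a set $X$ of sites and an arbitrary initial density matrix $\omega$.

A term is *crossing* if it acts on both $X$ and its complement $X^c$. The *boundary size* is the number $n$ of crossing terms, and we assume $n\ge1$. The state of the region is $\rho(t)=\operatorname{Tr}_{X^c}(e^{-itH}\omega e^{itH})$.

Let $H_0$ be the sum of the terms which are not crossing. For complex $z$, we put

$$W(z)=e^{izH_0}e^{-izH},\qquad\sigma(z)=\operatorname{Tr}_{X^c}\left(W(z)\,\omega\,W(\bar z)^*\right).$$

The function $\sigma$ is entire and has trace $1$. For real $t$, the matrix $\sigma(t)$ is unitarily equivalent to $\rho(t)$.

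**Lemma 5.** Let $0<\alpha\le1$ and $K\ge1$, and let $G\in\mathcal G$ satisfy $G(\delta x)\le K\delta^\alpha G(x)$ for $\delta,x\in[0,1]$. There are $r_0\in\,]0,1]$ and $C_0$, depending only on $\alpha$, $K$ and $\Delta$, such that for every lattice system, every real $t$ and $0<r\le r_0$:

i) $\operatorname{Tr}G(|\sigma(t+z)|)\le e^{C_0nr^\alpha}\operatorname{Tr}G(\rho(t))$ for $|z|\le r$;

ii) the coefficients of $\sigma(t+z)=\sum_m\sigma_mz^m$ satisfy, for $0<\delta\le1$,

$$\operatorname{Tr}G(\delta r^m|\sigma_m|)\le2K\delta^\alpha e^{C_0nr^\alpha}\operatorname{Tr}G(\rho(t)).$$

*Proof*

a) We have $W(t+z)=e^{itH_0}W(z)e^{-itH}$, and $e^{itH_0}$ is a product of a unitary on $X$ and a unitary on $X^c$. By changing the initial state, we may thus take $t=0$. We write $\rho=\rho(0)$.

For a set $Y$ of terms, let $W^Y$ be the operator $W$ built from these terms only, and put

$$W_Y=\sum_{Y'\subset Y}(-1)^{|Y\setminus Y'|}W^{Y'}.$$

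Then $W=\sum_YW_Y$. In the expansion of the two exponentials, $W_Y$ collects the monomials in which exactly the terms of $Y$ occur. Replacing each factor by its norm, we get $\|W_Y(z)\|\le\eta^{|Y|}$ for $|z|\le r$, with $\eta=e^{2r}-1$.

Call two terms adjacent when they share a site. If a connected component $Y_1$ of $Y$ has no crossing term, then $W^{Y'}$ does not depend on $Y'\cap Y_1$, and so $W_Y=0$.

b) We expand each nonzero $W_Y$ in the matrix units of those sites of $X$ on which it acts. There are at most $\Delta^{2\Delta|Y|}$ such units. We obtain

$$W(z)=\sum_la_l\otimes b_l(z),\qquad\|a_l\|\le1,\qquad\|b_l(z)\|\le\varepsilon_l\ \text{ for }|z|\le r,$$

where $\varepsilon_l=\eta^{|Y|}$ for the terms coming from $Y$, and the term $l=0$ is the identity.

A connected set of $s$ terms containing a given term is covered by a walk of $2(s-1)$ steps starting there, so there are at most $\Delta^{4s}$ such sets. Attaching each component of $Y$ to one of its crossing terms, we find

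$$Z=\sum_l\varepsilon_l^\alpha\le\Big(1+\sum_{s\ge1}\left(\Delta^{4+2\Delta}\eta^\alpha\right)^s\Big)^n\le e^{Cnr^\alpha},$$

provided that $r_0$ is so small that $\Delta^{4+2\Delta}\eta^\alpha\le1/2$. In particular $\varepsilon_l\le1$.

c) For an operator $b$ on $X^c$, put $T(b)=\operatorname{Tr}_{X^c}((I\otimes b)\omega)$. The Cauchy–Schwarz inequality gives

$$|\langle u,T(b)v\rangle|\le\|b\|\,\|\rho^{1/2}u\|\,\|\rho^{1/2}v\|.$$

Hence $T(b)=\rho^{1/2}Q\rho^{1/2}$ with $\|Q\|\le\|b\|$. From $s_{i+j-1}(M_1M_2)\le s_i(M_1)s_j(M_2)$, the singular values of $T(b)$ of indices $2i-1$ and $2i$ are at most $\|b\|\lambda_i(\rho)$. For $\|b\|\le1$, this gives

$$\operatorname{Tr}G(|a_lT(b)a_{l'}^*|)\le2K\|b\|^\alpha\operatorname{Tr}G(\rho).\tag{5}$$

Now

$$\sigma(z)=\sum_{l,l'}a_l\,T\big(b_{l'}(\bar z)^*b_l(z)\big)\,a_{l'}^*,$$

and the term $l=l'=0$ equals $\rho$. By (2), (5) and Bernoulli's inequality,

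$$\operatorname{Tr}G(|\sigma(z)|)\le\left(1+2K(Z^2-1)\right)\operatorname{Tr}G(\rho)\le Z^{4K}\operatorname{Tr}G(\rho).$$

This proves i). By Cauchy's inequality, the $m$-th Taylor coefficient of $b_{l'}(\bar z)^*b_l(z)$ has norm at most $\varepsilon_l\varepsilon_{l'}r^{-m}$. So (2) and (5) bound the left-hand side of ii) by $2K\delta^\alpha Z^2\operatorname{Tr}G(\rho)$, as required.

**Lemma 6.** Let $0<\alpha<1$, let $A\not\equiv0$ be an entire matrix function, and put $u(z)=\ln\operatorname{Tr}|A(z)|^\alpha$.

i) The function $u$ is subharmonic.

ii) Assume that $A$ is Hermitian on $\mathbf R$. For $t$ real and $h>0$, put

$$\theta=\tfrac12\,4^{-1/\alpha},\qquad J=[t,t+\theta h],\qquad\Omega_J=\max_{|z-t|\le h}u-\min_Ju .$$

If $\Omega_J\le1$, then $u$ is absolutely continuous on $J$ and $\operatorname{Var}_Ju\le256e^2\,\Omega_J$.

*Proof*

i) This fact is known, and we recall the argument. Each function $\ln(s_1\cdots s_j)=\ln\|\wedge^jA(z)\|$ is subharmonic or identically $-\infty$. By Abel summation, the same holds for $\sum_i\pi_i\ln s_i$ whenever $\pi$ is a nonincreasing probability vector. Now $u$ is the maximum of $\sum_i\pi_i(\alpha\ln s_i-\ln\pi_i)$ over these vectors, and $e^u$ is continuous. So $u$ is subharmonic.

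ii) We may assume $\Omega_J>0$. Let $u_{\max}$ be the maximum in the definition of $\Omega_J$, and $M=\lceil1/\Omega_J\rceil$. Consider the tensor power

$$B(z)=e^{-Mu_{\max}/\alpha}A(t+hz)^{\otimes M}=\sum_{m\ge0}B_mz^m .$$

The $B_m$ are Hermitian, and $\operatorname{Tr}|B(z)|^\alpha=e^{M(u(t+hz)-u_{\max})}\le1$ on the unit disc.

By (2), we have $\operatorname{Tr}|(B(z)-B_0)/z|^\alpha\le2$ on the unit circle. By i) and the maximum principle, this holds on the whole disc. Repeating the argument gives $\operatorname{Tr}|B_m|^\alpha\le2^m$.

We apply lemma 2 on $[0,1]$, with $G(s)=s^\alpha$, to

$$B(\theta s)=\sum_{m\ge0}(2^{-m-1}s^m)\cdot2(2\theta)^mB_m .$$

This yields

$$\int_JMe^{M(u-u_{\max})}|u'|\le32\sum_{m\ge0}(m+1)\,2^{1-m}=256 .$$

On $J$ we have $M(u_{\max}-u)\le M\Omega_J\le2$. Since $1/M\le\Omega_J$, the lemma follows.

**Definition 7.**

A function $g\not\equiv0$ is *admissible* if it is continuous and concave on $[0,1]$, with $g(0)=g(1)=0$ and $\beta=-g'(1^-)<\infty$. Its entropy is $S(\rho)=\operatorname{Tr}g(\rho)$, probability distributions being identified with diagonal density matrices. On $N\ge2$ states, the maximum of $S$ is $S_{N,\max}=Ng(1/N)$.

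The entropy is *Lesche stable* if for every $\varepsilon>0$ there is $\delta>0$ such that, for all $N\ge2$ and all distributions $p,p'$ on $N$ states,

$$\|p-p'\|_1<\delta\ \Rightarrow\ |S(p)-S(p')|<\varepsilon S_{N,\max}.$$

The *index* $c$ of $g$ (its lower Matuszewska index) is the supremum of the $\alpha\ge0$ for which $g(\delta x)/(\delta^\alpha g(x))$ is bounded for $0<\delta\le1$ and $0<x\le1/2$. It equals $1$ for the Shannon entropy, $\min(q,1)$ for the Tsallis entropy of order $q>0$, and $0$ for the example of [4].

A *motion of order $k$* is a $C^k$ map $\rho$ from $[0,1]$ to the density matrices of some size $N\ge2$, with $\|\rho^{(j)}(t)\|_1\le1$ for $1\le j\le k$. A *smooth family* is a sequence of $C^\infty$ maps $\rho_m$ from $[0,1]$ to density matrices, of arbitrary sizes $N_m\ge2$, with $\sup_{m,t}\|\rho_m^{(j)}(t)\|_1<\infty$ for each $j$. These objects are called *classical* when all the matrices are diagonal.

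**Lemma 8.** Let $g$ be admissible. Put $G(x)=g(x)+\beta x$ on $[0,1]$ and $G(x)=\beta$ for $x\ge1$.

i) We have $G\in\mathcal G$ and $\operatorname{Tr}G(\rho)=\beta+S(\rho)$. There is $L$ such that $g\le G\le Lg$ on $[0,1/2]$.

ii) We have $0\le c\le1$. For $0<\alpha<c$, there is $K\ge1$ such that $G(\delta x)\le K\delta^\alpha G(x)$ for $\delta,x\in[0,1]$.

iii) For each $\delta\in\,]0,1]$, there is a power of two $N\ge2$ such that $G(\delta/N)\ge\frac14\delta^cG(1/N)$.

*Proof*

i) The function $G$ is concave with $G'(1^-)=0$, hence nondecreasing. Concavity gives $g(x)\ge2g(1/2)x$ on $[0,1/2]$, so we can take $L=1+\beta/(2g(1/2))$.

ii) Put $\Lambda(\delta)=\sup_{0<x\le1}G(\delta x)/G(x)$, so that $\delta\le\Lambda(\delta)\le1$. By i) and the inequality $G(y)\le2G(y/2)$, the index $c$ is the supremum of the $\alpha$ for which $\Lambda(\delta)/\delta^\alpha$ is bounded. Both assertions follow.

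iii) The function $\Lambda$ is nondecreasing and submultiplicative. If $\Lambda(\delta_0)=\delta_0^\alpha$ for some $\delta_0<1$, then $\Lambda(\delta)\le(\delta/\delta_0)^\alpha$ for all $\delta$, and so $\alpha\le c$. Hence $\Lambda(\delta)\ge\delta^c$ for all $\delta$.

Choose $x\le1$ with $G(\delta x)\ge\frac12\delta^cG(x)$, and a power of two $N$ with $x/2\le1/N<x$. Then $G(\delta/N)\ge\frac12G(\delta x)\ge\frac14\delta^cG(1/N)$.

**Proposition 9.**

Let $g$ be admissible, with index $c$. The following assertions are equivalent.

i) $S$ is Lesche stable.

ii) $c>0$.

iii) There are $k$, $C$ and $\gamma>0$ such that, along every motion of order $k$ on any number $N$ of states, $S(\rho(t))$ is absolutely continuous and

$$\int_B\Big|\frac{d}{dt}S(\rho(t))\Big|\,dt\le C(\operatorname{mes}B)^\gamma S_{N,\max}\quad\text{for every measurable }B\subset[0,1].$$

iv) Along each classical smooth family, the sequence $\operatorname{Var}_{[0,1]}S(\rho_m)/S_{N_m,\max}$ is bounded.

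v) For all $\Delta$ and $n$, there is $C$ such that every lattice system with parameter $\Delta$ and boundary size $n$ satisfies

$$\operatorname{Var}_{[0,T]}\ln\big(1+S(\rho(t))\big)\le CT\quad\text{for all }T\ge1 .$$

Moreover, iii) holds for every integer $k$ with $ck>1$. If $ck<1$, the ratio $\operatorname{Var}_{[0,1]}S/S_{N,\max}$ is unbounded even over classical motions of order $k$.

*Proof*

We use the notation of lemma 8. In a), b) and c) we assume ii) and fix $0<\alpha<c$. For $0<\delta\le1$ and $N\ge2$, we then have

$$NG(\delta/N)\le KL\,\delta^\alpha S_{N,\max}.\tag{6}$$

a) If $\|p-p'\|_1\le\delta$, the subadditivity and the concavity of $G$ give

$$|S(p)-S(p')|\le\sum_iG(|p_i-p_i'|)\le NG(\delta/N).$$

So i) follows from (6).

b) Let $ck>1$, which forces $k\ge2$, and take $\alpha\in\,]1/k,c[$. By (6), lemma 3 applies with $M=KLS_{N,\max}$. This gives iii), with $\gamma=(k\alpha-1)/(k-1)$.

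Next, iii) implies iv). Indeed, if $[0,1]$ is cut into a sufficiently large fixed number of equal pieces and each piece is rescaled to unit length, the members of a smooth family become motions of order $k$.

c) We apply lemma 5 with $r=r_0n^{-1/\alpha}$, so that $e^{C_0nr^\alpha}\le e^{C_0}$. For $s\in[0,1]$,

$$\sigma(t+rs/4)=\sum_{m\ge0}(2^{-m-1}s^m)\cdot2^{1-m}r^m\sigma_m ,$$

and the $\sigma_m$ are Hermitian. Put $J=[t,t+r/4]$. Lemma 2, lemma 5 ii) and $G(2y)\le2G(y)$ give

$$\operatorname{Var}_JS\le128Ke^{C_0}\big(\beta+S(\rho(t))\big)\sum_{m\ge0}(m+1)2^{-m\alpha}.$$

Lemma 5 i), used at any $t'\in J$, gives $\beta+S(\rho(t))\le e^{C_0}(\beta+S(\rho(t')))$. Hence $\operatorname{Var}_J\ln(\beta+S)\le C$, where $C$ depends only on $g$, $\alpha$ and $\Delta$.

Since $\beta>0$ and $S\ge0$, the variations of $\ln(\beta+S)$ and $\ln(1+S)$ agree up to a factor $\max(\beta,1/\beta)$. Covering $[0,T]$ by such intervals proves v), with the bound $Cn^{1/\alpha}T$.

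d) Now let $c$ be arbitrary. Given $\delta\in\,]0,1]$, take $N$ from lemma 8 iii) and put

$$p(y)=\Big(1-\frac{(N-1)y}{N},\frac yN,\dots,\frac yN\Big).$$

We have $\|p(\delta)-p(0)\|_1\le2\delta$ and $S(p(0))=0$, while

$$S(p(\delta))\ge(N-1)\,g(\delta/N)\ge\frac{\delta^c}{8L}\,S_{N,\max}.$$

So i) fails if $c=0$.

The $j$-th derivative of $t\mapsto p(\delta\sin^2\pi mt)$ has norm at most $\delta(2\pi m)^j$ for $j\ge1$. Along this map,

$$\frac{\operatorname{Var}_{[0,1]}S}{S_{N,\max}}\ge\frac{m\,\delta^c}{4L}.$$

With $\delta=(2\pi m)^{-k}$ we obtain classical motions of order $k$, for which this ratio is unbounded if $ck<1$. With $\delta=e^{-m}$ we obtain a classical smooth family, which violates iv) if $c=0$.

e) It remains to show that v) fails if $c=0$. Take a chain of $2\ell$ spins $1/2$, let $H$ be the sum of the swap operators of neighbouring spins, and let $X$ be the left half. Here $\Delta=2$ and $n=1$. Initially the left spins are up and the right spins are down.

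For $s>0$, the entries of $e^{sH}$ between configurations with $\ell$ up spins are all positive. The corresponding entries of $e^{-itH}$ are therefore nonzero entire functions of $t$, and there is $t_0\in\,]0,1]$ at which none of them vanishes. The state of $X$ at time $t_0$ commutes with the number of up spins in $X$, and gives positive weight to each of its $\ell+1$ values. So it has at least $\ell+1$ positive eigenvalues. Let $\delta$ be its smallest positive eigenvalue, and take $N=2^b$ from lemma 8 iii).

We now add $b$ spins to $X$ and $b$ spins to $X^c$, without interaction and in a maximally entangled state. For the enlarged system,

$$\frac{\beta+S(\rho(t_0))}{\beta+S(\rho(0))}\ge\frac{(\ell+1)\,NG(\delta/N)}{NG(1/N)}\ge\frac{\ell+1}{4}.$$

Since $\ell$ is arbitrary, v) fails with $T=1$. This completes the proof.

**Proposition 10.**

Let $0<\alpha<1$ and $R_\alpha(t)=(1-\alpha)^{-1}\ln\operatorname{Tr}\rho(t)^\alpha$. There is $C$, depending only on $\alpha$ and $\Delta$, such that for every lattice system with parameter $\Delta$ and boundary size $n$, and every $T\ge1$, the function $R_\alpha$ is absolutely continuous on $[0,T]$ and:

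i) for every $\varepsilon>0$, we have $|R_\alpha'(t)|\le Cn/\varepsilon$ outside a subset of $[0,T]$ of measure at most $\varepsilon T$;

ii) $\displaystyle\frac1T\int_0^T|R_\alpha'(t)|\,dt\le Cn\ln(n+1)$.

*Proof*

a) Put $u(z)=\ln\operatorname{Tr}|\sigma(z)|^\alpha$. This function is continuous and subharmonic, and equals $(1-\alpha)R_\alpha$ on $\mathbf R$. Lemma 5, with $G(s)=s^\alpha$, gives

$$u(z)\le u(t)+C_0n|z-t|^\alpha\qquad(t\in\mathbf R,\ |z-t|\le r_0).\tag{7}$$

By time translation, it is enough to prove the estimates on $I=[0,r_0/8]$.

The function $v=u(0)+C_0n-u$ is nonnegative and superharmonic in $|z|<r_0$. By Riesz's decomposition theorem [21], it is the Green potential of a positive measure plus a nonnegative harmonic function. Let $\mu$ be the restriction of this measure to $|w|\le r_0/2$. Then

$$v(z)=\int\ln\frac{|r_0^2-\bar wz|}{r_0|z-w|}\,d\mu(w)+v_1(z),$$

where $v_1$ is nonnegative and harmonic in $|z|<r_0/2$. Taking $z=0$ gives $\mu(\mathbf C)\ln2+v_1(0)\le C_0n$. Harnack's inequality then bounds $|\nabla v_1|$ by $Cn$ on $|z|\le r_0/4$. On this disc we thus have

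$$u(z)=\int\ln|z-w|\,d\mu(w)+u_1(z),\qquad\mu(\mathbf C)\le Cn,\qquad|\nabla u_1|\le Cn,\tag{8}$$

with $u_1$ harmonic.

b) Put $h=r_1n^{-1/\alpha}$, where $r_1\le r_0/16$ is fixed so that $C_0(2r_1)^\alpha\le1$. We cover $I$ by at most $C/h$ consecutive intervals $J=[t,t+\theta h]$ with $t\in I$. By (7), each has $\Omega_J\le1$. Lemma 6 gives the absolute continuity of $u$ and

$$\int_I|u'|\le C\sum_J\Omega_J .$$

Let $s\in J$ and $h_1=h^{1/\alpha}$. Averaging (7) over the circle of centre $s$ and radius $h_1$, and using (8), we obtain

$$u(s)\ge\int\ln\max(|s-w|,h_1)\,d\mu(w)+u_1(s)-C_0nh .$$

For $|z-t|\le h$, we have $|z-w|\le|s-w|+2h$. Therefore

$$\Omega_J\le Cnh+\int\ln\Big(1+\frac{2h}{\max(\operatorname{dist}(w,J),h_1)}\Big)\,d\mu(w).$$

For fixed $w$, the three intervals nearest to $w$ contribute at most $3\ln(1+2h/h_1)$ to the sum of the integrands. The others contribute at most $2\sum_{1\le j\le C/h}2/(\theta j)$. Both quantities are at most $C\ln(1/h)$. Hence $\sum_J\Omega_J\le Cn\ln(n+1)$, which proves ii).

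c) For real $t$, the number $\ln|t-w|$ is the mean of $\ln|t-s|$ when $s$ follows the Cauchy law of centre $\operatorname{Re}w$ and width $|\operatorname{Im}w|$. On $\mathbf R$, the integral in (8) is thus the logarithmic potential $U$ of a positive measure $\tilde\mu$ on $\mathbf R$, with the same mass as $\mu$.

The quotient $(U(t+\tau)-U(t))/\tau$ is $\pi$ times the Hilbert transform of $\tilde\mu*\tau^{-1}\mathbf 1_{[-\tau,0]}$, a function of $L^1$ norm $\mu(\mathbf C)$. Kolmogorov's inequality [22] states that the Hilbert transform of $f$ exceeds $y$ in modulus on a set of measure at most $C\|f\|_{L^1}/y$. Letting $\tau\to0$, and using Fatou's lemma and the bound on $\nabla u_1$, we find

$$\operatorname{mes}\{t\in I:|u'(t)|>y\}\le\frac{Cn}{y}\qquad(y>0).$$

This proves i).

To summarize, an admissible trace-form entropy is Lesche stable exactly when its variation along smooth motions remains controlled as the system grows, and the critical order of smoothness is $1/c$. This order is the same for classical and quantum motions. The borderline case $ck=1$ is not decided here.

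For the Rényi entropies, the area law for the entanglement rate survives below the order $1/2$ once a small fraction of the times is discarded. Neither the exceptional times nor the factor $n$ can be avoided. Indeed, $n$ independent pairs of opposite spins, each coupled by a swap operator across the boundary, give

$$R_\alpha(t)=\frac{n}{1-\alpha}\ln\left(|\cos t|^{2\alpha}+|\sin t|^{2\alpha}\right),$$

whose derivative is unbounded when $\alpha<1/2$. We do not know whether the logarithm in proposition 10 ii) is necessary.

Two side remarks may be added. First, the entropy of [4] violates the dynamical requirement already with two states, where Lesche's test detects nothing. Along the $C^\infty$ motion $p_2(t)=e^{-1/t}\sin^2(1/t)$, $p_1=1-p_2$, it vanishes when $1/t=\pi m$. When $1/t=\pi(m+\frac12)$, it is at least $\sin\big(\pi/(1+\pi(m+\frac12))\big)\sim1/m$. Its total variation is therefore infinite.

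Second, the trace form cannot be dropped from proposition 9. The functional

$$\Sigma(p)=\big(\min_ip_i\big)^{1/4}+1-\max_ip_i$$

is symmetric, concave and Lesche stable, and its maximum lies between $1/2$ and $2$. Consider $p_i(t)=(t-i/N)^2/(4N)$ for $i<N$, with $p_N=1-\sum_{i<N}p_i$. This is a classical motion of every order. The first term of $\Sigma$ rises from $0$ to $N^{-3/4}/2$ at least $N-2$ times, while the remaining terms have variation at most $1/2$. So the variation of $\Sigma$ grows at least like $N^{1/4}$.
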